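# The Exponential Price of Training a Universal Denoiser on Quantized Outputs of a Smooth Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

For a known finite-input, general-output (FIGO) channel, the universal denoiser Gen-DUDE learns from a quantized copy of the noisy sequence. Its successor Gen-CUDE keeps the contexts real-valued and quantizes only the symbol to be predicted. We bound the statistical gain of this change and show how far it can go.

We treat channels with finite $\chi^2$ divergences and a smooth, nowhere affine Bayes risk, such as finite constellations in Gaussian noise under Hamming loss. Let the window radius $k$ and the length $n$ satisfy $\log\log n\ll k\ll\log n$. With $M$ input symbols, the minimax regret against the best sliding-window denoiser is $(M+o(1))^{2k}/n$, and a denoiser built on the Gen-CUDE objective attains it. Every denoiser that learns from the quantized sequence has worst-case regret at least $(\tau-o(1))^{2k}/n$, for an explicit $\tau>M$. For binary inputs this rate is attained, and $\tau$ is one plus a ratio of $\chi^2$ divergences. On the binary Gaussian channel used to test Gen-CUDE, the two bases are $2$ and about $16.35$.

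## 1 Introduction

In digital communication and DNA sequencing, a finite-valued sequence must be recovered from real-valued measurements. A universal denoiser knows the channel but has no model of the source. It competes with the best rule that looks at a sliding window of $2k+1$ outputs and is tuned to the clean sequence. Its excess expected loss is called its regret.

Dembo and Weissman (2005) solved this problem with a scheme now called Gen-DUDE. It learns the source statistics from quantized outputs and then applies a Bayes rule to each real-valued window. Its regret vanishes, which has been read as showing that quantization costs essentially nothing at the learning stage (Sivaramakrishnan and Weissman, 2008).

Park and Moon (2020) proposed Gen-CUDE, which trains a network on real-valued contexts. In their experiments it is more accurate than Gen-DUDE and less sensitive to the quantizer. They also give a bound with a much milder dependence on $k$. That bound assumes that the trained network is accurate, so it does not count the cost of learning. It leaves open whether real-valued contexts help in the minimax sense, and how much further improvement is possible.

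We address both questions for smooth channels (Assumption 1), with three results.

- **Lower bounds.** When $n\ge A^k$ for a suitable constant $A$, every denoiser has worst-case regret $\Omega(M^{2k}/(k^3n))$. For denoisers trained on the quantized sequence, $M$ can be replaced by any fixed positive number below an explicit constant $\tau>M$.
- **Upper bounds.** Exponential weighting with the Gen-CUDE objective has regret $O(kM^{2k}\log n/n)$, for every quantizer with an invertible induced channel. For $M=2$, a variant of Gen-DUDE has regret $O(k\tau^{2k}/n)$. For $M\ge3$, its base is at most $M\tau$.
- **A tensorization inequality.** The exact binary result rests on an inequality showing that correlated inputs cannot raise the cost of quantization above its i.i.d. maximum. We show that this inequality can fail on larger alphabets.

## 2 Notations and Problem Setting

Let $\mathcal A=\{0,\dots,M-1\}$ with $M\ge2$, and let $\Delta^M$ be the simplex on $\mathcal A$, with vertices $\mathbf e_a$. The clean sequence $x^n\in\mathcal A^n$ is arbitrary. The outputs $Y_i$ are independent, with known densities $f_{x_i}$ on $\mathbb R$. Write $\mathbf f(y)=(f_a(y))_a$ and $f_{\mathbf p}=\sum_ap_af_a$.

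A quantizer $Q:\mathbb R\to\mathcal A$ gives $Z_i=Q(Y_i)$ and the matrix $\Pi(a,z)=\int_{Q(y)=z}f_a(y)\,dy$. **We assume throughout that $\Pi$ is invertible.** For a loss matrix $\Lambda$, the Bayes response is $\mathcal B(\mathbf v)=\arg\min_{\hat x}\sum_av_a\Lambda(a,\hat x)$, with ties broken by index. The symbol $\odot$ denotes the entrywise product.

Fix $k\ge1$, and put $m=2k+1$, $N=n-2k$ and $I=\{k+1,\dots,n-k\}$. The context of $i\in I$ is $\mathbf Y_{-i}=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$, with density $F_i$. For $i,j\in I$, write $j\sim i$ if $|i-j|\le2k$, that is, if their windows overlap. Each $i$ has fewer than $2m$ such neighbors. The average loss and the benchmark are

$$L=\frac1N\sum_{i\in I}\Lambda(x_i,\hat X_i),\qquad D^k_{x^n}=\min_{g:\mathbb R^m\to\mathcal A}\frac1N\sum_{i\in I}\mathbb E\,\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big).$$

The minimax regret is

$$R_{n,k}=\inf\ \max_{x^n}\big(\mathbb EL-D^k_{x^n}\big),$$

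where the infimum is over all randomized denoisers that observe $Y^n$. A denoiser is **$Q$-trained** if each $\hat X_i$ depends only on $Z^n$, the window $Y_{i-k}^{i+k}$ and independent randomness. Restricting the infimum to these denoisers defines $R^Q_{n,k}$.

For a prior $\pi\in\Delta^M$, define the single-symbol risk vector and Bayes risk by

$$\ell_a(\pi)=\int f_a(y)\,\Lambda\big(a,\mathcal B(\pi\odot\mathbf f(y))\big)\,dy,\qquad V(\pi)=\langle\pi,\ell(\pi)\rangle=\min_{\pi'}\langle\pi,\ell(\pi')\rangle .$$

**Assumption 1 (smooth channel).**

- (a) The densities are positive, and $\int f_b^2/f_a<\infty$ for all $a,b$.
- (b) There is $K$ such that $\|\ell(\pi)-\ell(\pi')\|_\infty\le K\|\pi-\pi'\|_1$ for all $\pi,\pi'$.
- (c) $V$ is not affine on any nonempty open subset of $\Delta^M$.

Section 5.1 verifies this for Gaussian noise and Hamming loss. Constants $c,C$ are positive and may change from line to line. They never depend on $n$, $k$ or $x^n$.

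Since $\langle\pi',\ell(\pi')-\ell(\pi)\rangle\le0$, part (b) gives

$$0\le\langle\pi,\ell(\pi')\rangle-V(\pi)\le\langle\pi-\pi',\ell(\pi')-\ell(\pi)\rangle\le K\|\pi-\pi'\|_1^2.\tag{1}$$

For a law $\nu$ on tuples $u=u_{-k}^k$ and a context $y\in\mathbb R^{2k}$, put

$$\mathbf q_\nu(y)=\sum_u\nu(u)\,\mathbf e_{u_0}\prod_{j\ne0}f_{u_j}(y_j),\qquad q_\nu=\|\mathbf q_\nu\|_1,\qquad\pi_\nu=\mathbf q_\nu/q_\nu .$$

Let $\mu$ be the empirical law of the clean windows. Then $q_\mu=N^{-1}\sum_iF_i$ and $D^k_{x^n}=\int q_\mu V(\pi_\mu)$. By (1), every fixed predictor $\pi:\mathbb R^{2k}\to\Delta^M$ satisfies

$$\frac1N\sum_{i\in I}\int F_i\,\ell_{x_i}(\pi)\le D^k_{x^n}+K\int q_\mu\|\pi-\pi_\mu\|_1^2.\tag{2}$$

## 3 Related Work

### 3.1 Gen-DUDE and Gen-CUDE

Gen-DUDE extends the DUDE of Weissman et al. (2005). It counts quantized windows and applies $\Pi^{-1}$ in every coordinate to estimate $\mu$. It is $Q$-trained, as is any discrete denoiser run on $Z^n$.

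Gen-CUDE minimizes the cross-entropy of predicting $Z_i$ from $\mathbf Y_{-i}$, and multiplies the prediction by $\Pi^{-1}$ to estimate $\pi_\mu$. Theorem 1 of Park and Moon (2020) assumes a uniform bound on the network's error and covers deviations exceeding a multiple of that error. Our bounds require no assumption about the outcome of training.

### 3.2 Regret bounds and borrowed tools

The closest lower bound is due to Viswanathan and Ordentlich (2009). For finite-output channels they prove regret $\Omega(c^k/\sqrt n)$, which matches DUDE for fixed $k$. Finite-output channels violate Assumption 1(c). For $k=0$, regret $O(1/n)$ under smoothness conditions is classical in compound decision theory (Hannan and Van Ryzin, 1965; Van Ryzin, 1966). Frey, Manton and Zhu (2026) analyze mixture-based denoisers for unknown channels, with an emphasis on i.i.d. sources. We know of no published regret bound that separates quantized from real-valued training data in this setting.

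Fisher information is a standard tool for estimation from quantized samples (Barnes, Han and Özgür, 2020; Kipnis and Duchi, 2019). Our lower bound follows Viswanathan and Ordentlich in comparing a Bayes risk with an expected benchmark, and it uses Assouad's random signs. The use of an extremal two-output channel is inspired by the $\chi^2$ comparisons of Roozbehani and Polyanskiy (2019). The first step in our analysis of exponential weights follows Barron and Cover (1991) and Zhang (2006).

## 4 Main Results

### 4.1 Intuition and the key inequality

Put $\hat f_z(y)=\sum_a\Pi^{-1}(z,a)f_a(y)$. Under input $a$, the statistic $\hat f_Z(y)$ has mean $f_a(y)$ and second moment $\phi_a(y)=\sum_z\Pi(a,z)\hat f_z(y)^2$. Define

$$\tau(\mathbf p)=\int\frac{\sum_ap_a\phi_a(y)}{f_{\mathbf p}(y)}\,dy=\operatorname{tr}\big(J_YJ_Z^{-1}\big),\qquad\tau=\max_{\mathbf p\in\Delta^M}\tau(\mathbf p).\tag{3}$$

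Here $(J_Y)_{ab}=\int f_af_b/f_{\mathbf p}$ and $J_Z=\Pi\operatorname{diag}(\mathbf p\Pi)^{-1}\Pi^\top$ are the Fisher matrices of the input weights before and after quantization. The integrand is at most $\sum_a\phi_a/f_a$, so $\tau(\cdot)$ is finite and continuous by Assumption 1(a).

Informally, each of the roughly $M^{2k}$ unknown parameters costs $1/n$ in regret. Quantized training inflates each cost by a ratio of Fisher informations, and these ratios multiply across the window. The first lemma identifies the ratios.

**Lemma 1.** *Let $X\sim\mathbf p$ with $\mathbf p$ interior. Write $\psi^Y=\mathbb E[\psi(X)|Y]$ and $\psi^Z=\mathbb E[\psi(X)|Z]$. Under Assumption 1, there is a basis $\psi_0=1,\psi_1,\dots,\psi_{M-1}$ of the functions on $\mathcal A$ such that the $\psi_r^Z$ are orthonormal and the $\psi_r^Y$ are orthogonal. The numbers $\lambda_r=\mathbb E(\psi_r^Y)^2$ satisfy $\sum_r\lambda_r=\tau(\mathbf p)>M$.*

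*Proof.* The quadratic forms $\mathbb E(\psi^Y)^2$ and $\mathbb E(\psi^Z)^2$ are $J_Y$ and $J_Z$ evaluated at $\mathbf p\odot\psi$. The second is positive definite. In both, constants are orthogonal to mean-zero functions. Simultaneous diagonalization gives the basis and the trace identity.

Since $\psi_r^Z=\mathbb E[\psi_r^Y|Z]$, every $\lambda_r\ge1$. If all were equal to $1$, the posterior given $Y$ would be a function of $Z$. Then $V$ would be piecewise affine, contradicting (c). ∎

An upper bound must handle every law of the clean context, including non-product laws. For a law $\nu$ on $\mathcal A^h$, let

$$T(\nu)=\int_{\mathbb R^h}\frac{\sum_u\nu(u)\prod_j\phi_{u_j}(y_j)}{\sum_u\nu(u)\prod_jf_{u_j}(y_j)}\,dy.$$

Set $\bar\tau=\tau$ if $M=2$, and $\bar\tau=\sum_a\tau(\mathbf e_a)\le M\tau$ otherwise.

**Lemma 2.** *Under Assumption 1(a), $T(\nu)\le\bar\tau^{\,h}$ for all $h$ and $\nu$. If $M=2$, then $\tau=1+\lambda$, where*

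$$\lambda=\max_{a\in\{0,1\}}\frac{\chi^2(f_{1-a}\,\|\,f_a)}{\chi^2\big(\Pi(1-a,\cdot)\,\|\,\Pi(a,\cdot)\big)}.\tag{4}$$

*Proof.* For $M\ge3$, treat each numerator term separately and keep only the same $u$ in the denominator. This gives $T(\nu)\le(\sum_a\int\phi_a/f_a)^h=\bar\tau^{\,h}$.

Now let $M=2$. For $t\in[0,1]$ put

$$g=f_1-f_0,\qquad f_t=f_0+tg,\qquad J(t)=\int g^2/f_t,\qquad r_a=1/J(a).$$

We have $\hat f_z=f_0+\Pi^{-1}(z,1)g$. Under input $a$, the variable $\Pi^{-1}(Z,1)$ has mean $a$ and variance $v_a=\Pi(a,0)\Pi(a,1)/(\det\Pi)^2$. Hence $\phi_a=f_a^2+v_ag^2$ and $\lambda=\max_av_a/r_a$. Data processing gives $\lambda\ge1$. Since $f_a=f_t+(a-t)g$,

$$\int\phi_a/f_t=1+\big((a-t)^2+v_a\big)J(t).\tag{5}$$

Taking $t=a$ shows that $\tau\ge1+\lambda$.

*Step 1: bound $J$.* For $0<t<1$, the bounded function $S=g/(J(t)f_t)$ has variance $1/J(t)$ under $f_t$. Its means under $f_1$ and $f_0$ differ by $\int Sg=1$. By Cauchy–Schwarz, its variance under $f_a$ is at least $r_a$. The law of total variance gives

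$$1/J(t)\ge P(t):=t(1-t)+(1-t)r_0+tr_1.$$

At $t=0$ and $t=1$ this holds with equality.

*Step 2: pass to a two-output channel.* Factor $P(t)=(t+\alpha)(1+\beta-t)$ with $\alpha,\beta>0$. Let $\delta=1/(1+\alpha+\beta)$ and $w_t=\delta(t+\alpha)\in(0,1)$. Then $w_t(1-w_t)=\delta^2P(t)$ and $P(a)=r_a$. With $\theta_a=w_a+\lambda(1-w_a)$, equation (5) yields

$$\int\frac{\phi_a}{f_t}\le1+\frac{(w_a-w_t)^2+\lambda w_a(1-w_a)}{w_t(1-w_t)}=\theta_a\frac{w_a}{w_t}+(1+\lambda-\theta_a)\frac{1-w_a}{1-w_t}.$$

We have $\theta_0-\theta_1=(\lambda-1)\delta\ge0$ and $w_1/w_t\ge1\ge(1-w_1)/(1-w_t)$. The bound therefore remains true with $\theta_0$ in place of $\theta_a$.

Define positive functions on $\{0,1\}$ by $W_a=(1-w_a,w_a)$ and $\omega=(1+\lambda-\theta_0,\theta_0)$. By homogeneity, for all $c_0,c_1\ge0$ not both zero,

$$\int\frac{\phi_a}{c_0f_0+c_1f_1}\le\sum_{b\in\{0,1\}}\omega(b)\frac{W_a(b)}{c_0W_0(b)+c_1W_1(b)}.\tag{6}$$

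The weight $\omega$ does not depend on $a$, $c_0$ or $c_1$.

*Step 3: iterate.* Fix a numerator term of $T(\nu)$. As a function of any single $y_j$, the denominator has the form $c_0f_0+c_1f_1$. Apply (6) to the coordinates in turn, and then sum over the numerator terms:

$$T(\nu)\le\sum_{b\in\{0,1\}^h}\Big(\prod_j\omega(b_j)\Big)\frac{\sum_u\nu(u)\prod_jW_{u_j}(b_j)}{\sum_u\nu(u)\prod_jW_{u_j}(b_j)}=(1+\lambda)^h.$$

The case $h=1$ gives $\tau\le1+\lambda$. ∎

### 4.2 Algorithm description

When denoising position $i$, both algorithms omit the training windows that overlap window $i$.

**Algorithm 1 (leave-out Gen-DUDE).** For $\mathbf v\in\mathbb R^M$, let $[\mathbf v]=\mathbf v^+/\|\mathbf v^+\|_1$ be its normalized positive part, taken to be uniform if $\mathbf v^+=0$. Compute

$$\xi_j(y)=\Pi^{-1}(Z_j,\cdot)\prod_{0<|l|\le k}\hat f_{Z_{j+l}}(y_l),\qquad\hat{\mathbf q}_i=\frac1N\sum_{j\not\sim i}\xi_j.$$

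Output $\hat X_i=\mathcal B\big([\hat{\mathbf q}_i(\mathbf Y_{-i})]\odot\mathbf f(Y_i)\big)$. This denoiser is $Q$-trained.

**Algorithm 2 (exponential weights for the Gen-CUDE objective).** Let $\mathcal N$ be the set of laws on $\mathcal A^m$ whose masses are multiples of $1/N$. Each $\nu\in\mathcal N$ defines a label predictor $P_\nu(\cdot|y)=\pi_\nu(y)\Pi$. Draw $\nu$ with probability

$$\rho_i(\nu)\propto\exp\Big(\frac1{2m}\sum_{j\not\sim i}\log P_\nu(Z_j|\mathbf Y_{-j})\Big).$$

Output $\hat X_i=\mathcal B\big(\pi_\nu(\mathbf Y_{-i})\odot\mathbf f(Y_i)\big)$.

Algorithm 2 uses Gen-CUDE's training pairs, objective and decision rule. It replaces network training with weighting over a finite class, and it is not computationally efficient.

### 4.3 Theoretical analysis

**Theorem 1 (lower bounds).** *Under Assumption 1, for every $\epsilon\in(0,1)$ there are $c>0$ and $A>1$ such that, for all $k\ge1$ and $n\ge A^k$,*

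$$R^Q_{n,k}\ge\frac{c\,(\tau-\epsilon)^{2k}}{k^3n},\qquad R_{n,k}\ge\frac{c\,M^{2k}}{k^3n}.$$

**Theorem 2 (upper bounds).** *Under Assumption 1, for all $k\ge1$ and $n\ge4k$, Algorithms 1 and 2 respectively give*

$$R^Q_{n,k}\le\frac{Ck\,\bar\tau^{2k}}n,\qquad R_{n,k}\le\frac{Ck\,M^{2k}\log n}n.$$

The proofs are in Appendices A and B. Taking $2k$-th roots gives the following.

**Corollary 1.** *Under Assumption 1, let $k\to\infty$ with $k=o(\log n)$.*

1. *Every limit point of $(nR^Q_{n,k})^{1/(2k)}$ lies in $[\tau,\bar\tau]$, and $\tau>M$.*
2. *If $M=2$, then $(nR^Q_{n,k})^{1/(2k)}\to1+\lambda$, with $\lambda$ given by (4).*
3. *For any $M$, if also $k/\log\log n\to\infty$, then $(nR_{n,k})^{1/(2k)}\to M$.*

In this range, real-valued contexts give a gain exponential in $k$ over every $Q$-trained method. The gain can be a positive power of $n$: choose $\epsilon<\tau-M$ and $k=\lfloor\log_An\rfloor$ in the two theorems.

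The theorems also limit further progress. For $n\ge A^k$, no denoiser improves the worst-case regret of Algorithm 2 by more than a factor $O(k^4\log n)$. This includes denoisers with the adaptive quantizers that Park and Moon suggest as future work. The quantizer affects only the constant in the bound for Algorithm 2, whereas it enters the base for $Q$-trained denoisers.

## 5 Examples

### 5.1 Gaussian noise

**Proposition 1.** *If $f_a$ is the normal density with mean $s_a$ and variance $1$, where $s_0<\dots<s_{M-1}$, then Assumption 1 holds for Hamming loss.*

*Proof.* Part (a) follows from $\int f_b^2/f_a=e^{(s_a-s_b)^2}$.

For (b), let $\eta=\|\pi-\pi'\|_1$. Suppose the Bayes rules for $\pi$ and $\pi'$ output $a$ and $b\ne a$ at $y$. Then $0\le\pi_af_a-\pi_bf_b\le\eta\max_xf_x$ and $\pi_af_a\ge\min_xf_x/M$. Hence

$$0\le1-\frac{\pi_bf_b(y)}{\pi_af_a(y)}\le C\eta e^{C|y|}.$$

The function $\log(f_b/f_a)$ is affine with nonzero slope. So such points occupy Lebesgue measure at most $C\eta e^{C|j|}$ in $[j,j+1]$. Summing against the Gaussian tails shows that the two rules disagree with probability at most $C\eta$ under every input.

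For (c), if $V$ were affine on an open set, a single rule would be Bayes throughout it. But for an interior prior the Bayes rule is unique almost everywhere. It outputs $0$ on a half-line whose endpoint moves when $\pi_0$ is increased and the other weights are rescaled. ∎

For inputs $\pm s$ and the sign quantizer, let $q$ be the standard normal tail probability at $s$. Then (4) gives

$$\tau=1+(e^{4s^2}-1)\frac{q(1-q)}{(1-2q)^2}.$$

As $s\to0$, this tends to $1+\pi/2$, reflecting the classical efficiency loss of sign measurements. The binary experiment of Park and Moon has $s=1$, so $\tau\approx16.35$. In the range of Corollary 1(3), the ratio $R^Q_{n,k}/R_{n,k}$ is therefore $(\tau^2/4+o(1))^k$, with $\tau^2/4\approx67$. These are worst-case asymptotic rates, and we do not claim that they predict performance at the experimental sample sizes.

### 5.2 Tensorization can fail on larger alphabets

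The inequality $T(\nu)\le\tau^h$ can fail for $M=10$, even under Assumption 1(a). The example uses the pentagon code of Shannon (1956).

Take inputs $a,a'$ and outputs $o_a,w_a,y_a$ for $a\in\mathbb Z_5$. Finite outputs can be realized by densities with disjoint supports. Input $a'$ always produces $y_a$. Input $a$ produces $w_a$ with probability $\epsilon$, each of $y_{a-1},y_a,y_{a+1}$ with probability $\epsilon^2$, and $o_a$ with the remaining probability $\rho$. The quantizer merges $w_a$ with $y_a$, and $\Pi$ is invertible.

The unbiased estimators of the three output probabilities are

$$\hat f_Z(o_a)=\mathbf 1\{Z=o_a\},\quad\hat f_Z(w_a)=\tfrac\epsilon\rho\mathbf 1\{Z=o_a\},\quad\hat f_Z(y_a)=\mathbf 1\{Z=\{w_a,y_a\}\}-\hat f_Z(w_a).$$

For small $\epsilon$ it follows that $\phi_x\le f_x$, except that $\phi_a(y_a)=f_a(y_a)+\epsilon+\epsilon^2/\rho$. For interior $\mathbf p$,

$$\tau(\mathbf p)\le15+\Big(\frac1\epsilon+\frac1\rho\Big)\sum_{a\in\mathbb Z_5}\frac{p_a}{p_{a-1}+p_a+p_{a+1}}\le\frac2\epsilon+O(1).$$

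To bound the sum, give the vertices independent exponential clocks with rates $p_a$. The sum is the expected number of vertices that ring before both neighbors, and at most two can do so.

Now let $\nu$ be uniform on the five pairs $(a,2a)$. Only one of these pairs can produce $(y_a,y_{2a})$. Each of these five outputs contributes at least $\epsilon^{-2}$, so $T(\nu)\ge5/\epsilon^2$.

To obtain positive densities, mix the channel with a uniform output with probability $\eta$. This changes each $\hat f_z$ and $\phi_x$ by $O(\eta)$ and makes every output probability at least $\eta/15$. Thus $\tau\le2/((1-\eta)\epsilon)+O(1)$, while the five contributions converge as $\eta\to0$. Taking first $\epsilon$ and then $\eta$ small gives $T(\nu)>\tau^2$.

This example concerns Lemma 2 only. It does not satisfy Assumption 1(c), and it does not determine a minimax regret.

## 6 Conclusion

For smooth FIGO channels and $\log\log n\ll k\ll\log n$, training on real-valued contexts lowers the base of the minimax regret from at least $\tau$ to exactly $M$. No denoiser lowers it further. For binary inputs, the base for quantized training is exactly $1+\lambda$. The exact quantized base for $M\ge3$ remains open, as does the comparison for windows beyond the range $n\ge A^k$. We also have not shown that a network trained by gradient descent attains the base $M$.

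## Appendix A: Proof of Theorem 1

**Lemma 3.** *Under Assumption 1, for a dense set of interior priors $\mathbf p$ there are a nonzero vector $\mathbf d$ and $\kappa>0$ such that, for all $|t|\le1$, $\mathbf p+t\mathbf d\in\Delta^M$ and*

$$V(\mathbf p+t\mathbf d)\le V(\mathbf p)+t\langle\mathbf d,\ell(\mathbf p)\rangle-\kappa t^2.$$

*Proof.* By (1), $\ell$ gives the gradient of $V$ along the simplex. This gradient is Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. If the Hessian vanished almost everywhere on a ball, $V$ would be affine there. Hence the Hessian exists and is nonzero on a dense set. By concavity it has a negative direction at each such point. Take $\mathbf d$ to be a short enough vector in that direction. ∎

Fix such a $\mathbf p$ with $\tau(\mathbf p)\ge\tau-\epsilon$, and take the basis of Lemma 1. The function $\psi_*(a)=d_a/p_a$ has mean zero, and $v:=\mathbb E(\psi_*^Y)^2>0$. We construct a random source and bound the average regret of an arbitrary $Q$-trained denoiser.

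**Step 1: the source.** Let $\mathcal J=\{j:0<|j|<k\}$. For $s\in\mathcal A^{\mathcal J}$ and $u\in\mathcal A^m$, put

$$\tilde H_s(u)=\psi_*(u_{-k})\psi_*(u_k)\prod_{j\in\mathcal J}\psi_{s_j}(u_j),\qquad H_s(u)=\psi_*(u_0)\tilde H_s(u),\qquad\lambda_s=\prod_{j\in\mathcal J}\lambda_{s_j}.$$

Then $G:=\sum_s\lambda_s=\tau(\mathbf p)^{2k-2}$. For coefficients $\sigma_s\in[-1,1]$, let $H_\sigma=\sum_s\sigma_sH_s$ and $\tilde H_\sigma=\sum_s\sigma_s\tilde H_s$. Both are bounded in absolute value by $A_0^k$ for a constant $A_0$. For $0<\eta\le A_0^{-k}/2$, define the probability law

$$\nu_\sigma=\mathbf p^{\otimes m}(1+\eta H_\sigma).$$

Let $\mathbb E_0$ refer to a single block with i.i.d. $\mathbf p$ inputs, output vector $Y$ and quantized vector $Z$. Lemma 1 and independence give

$$\mathbb E_0\big(\mathbb E_0[H_\sigma|Y]\big)^2=v\,\mathbb E_0\big(\mathbb E_0[\tilde H_\sigma|Y]\big)^2=v^3\sum_s\sigma_s^2\lambda_s,\qquad\mathbb E_0\big(\mathbb E_0[H_s|Z]\big)^2\le v^3.\tag{7}$$

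Let $B=\lfloor(n-m)/(2m)\rfloor$ and $\gamma=B/N$. For $1\le b\le B$, call the positions $(2b-1)m+1,\dots,2bm$ an *active block*. Every window meets at most one active block. Taking $A\ge15$ ensures $n\ge5m$ and $B\ge n/(5m)$.

Draw independent uniform signs $\sigma_s$. Given $\sigma$, draw the active blocks independently from $\nu_\sigma$. Draw all remaining symbols independently from $\mathbf p$.

**Step 2: the benchmark.** A window that is not itself an active block misses an endpoint of any active block it meets. Averaging over that endpoint removes $H_\sigma$, so the window has law $\mathbf p^{\otimes m}$. Therefore

$$\bar\mu:=\mathbb E[\mu|\sigma]=\mathbf p^{\otimes m}(1+\gamma\eta H_\sigma).$$

For this law, $q_{\bar\mu}=f_{\mathbf p}^{\otimes2k}$ and $\pi_{\bar\mu}=\mathbf p+t\mathbf d$, where $t=\gamma\eta\,\mathbb E_0[\tilde H_\sigma|Y]$. We have $|t|\le1$, $\mathbb E_0t=0$ and $\mathbb E_0t^2=v^2\gamma^2\eta^2G$.

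The benchmark is a minimum of linear functions of $\mu$. Jensen's inequality and Lemma 3 thus give, with $c_1=\kappa v^2$,

$$\mathbb E[D^k_{X^n}|\sigma]\le\mathbb E_0V(\mathbf p+t\mathbf d)\le V(\mathbf p)-c_1\gamma^2\eta^2G.\tag{8}$$

**Step 3: the signs are hard to learn.** Fix an active block. Let $\mathcal D$ be the quantized outputs of the other active blocks, and let $\bar\sigma=\mathbb E[\sigma|\mathcal D]$.

Fix all signs except $\sigma_s$, and let $P_\pm$ be the two resulting laws of $\mathcal D$. The second moment of the posterior mean of $\sigma_s$ is then

$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2.$$

The right side is subadditive over independent blocks. For one block, the two densities relative to the i.i.d. law are at least $1/2$ and differ by $2\eta\,\mathbb E_0[H_s|Z]$. By (7), each block contributes at most $2v^3\eta^2$. Removing the conditioning on the other signs by Jensen's inequality gives

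$$\mathbb E\bar\sigma_s^2\le2v^3B\eta^2.\tag{9}$$

**Step 4: the denoiser.** At an inactive position, $(X_i,Y_i)$ is independent of all other positions. The expected loss there is at least $V(\mathbf p)$.

At a position in the fixed active block, reveal $\mathcal D$, the real outputs $Y$ of that block, and all inactive outputs. This includes everything a $Q$-trained denoiser may use. The inactive outputs are independent of the rest and can be ignored. Since $\nu_\sigma$ is affine in $\sigma$, the block has law $\nu_{\bar\sigma}$ given $\mathcal D$.

Let $l$ be the position within the block, and let $Y_{\setminus l}$ denote the block's other outputs. Let $\pi$ be the posterior of $X_l$ given $\mathcal D$ and $Y_{\setminus l}$. Then $\mathbb E\pi=\mathbf p$. By memorylessness and (1), the expected loss is at least

$$\mathbb EV(\pi)\ge V(\mathbf p)-K\,\mathbb E\|\pi-\mathbf p\|_1^2.$$

The bounded function $\zeta_a(y)=\Pi^{-1}(Q(y),a)-p_a$ satisfies $\mathbb E[\zeta_a(Y_l)|X_l]=\mathbf 1\{X_l=a\}-p_a$. With $\bar\sigma$ held fixed inside $\mathbb E_0$, Bayes' formula therefore reads

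$$\pi_a-p_a=\frac{\eta\,\mathbb E_0\big[\zeta_a(Y_l)\,\mathbb E_0[H_{\bar\sigma}|Y]\ \big|\ Y_{\setminus l}\big]}{1+\eta\,\mathbb E_0[H_{\bar\sigma}|Y_{\setminus l}]}.$$

The denominator is at least $1/2$. It is also the conditional density of $Y_{\setminus l}$ relative to the i.i.d. law. Jensen's inequality, (7) and (9) give

$$\mathbb E\|\pi-\mathbf p\|_1^2\le C\eta^2\sum_s\lambda_s\,\mathbb E\bar\sigma_s^2\le CB\eta^4G.$$

Averaging over positions yields, for a constant $C_1$ independent of $\eta$,

$$\mathbb EL\ge V(\mathbf p)-C_1B\eta^4G.\tag{10}$$

**Step 5: conclusion.** Choose $\eta^2=c_1\gamma^2/(2C_1B)$. Then $\eta^2\le C/n$, so $\eta\le A_0^{-k}/2$ whenever $n\ge A^k$ and $A$ is large enough. The worst-case regret is at least the average regret. By (8) and (10),

$$R^Q_{n,k}\ge\frac{c_1^2B^3}{4C_1N^4}\,G\ge\frac{c\,(\tau-\epsilon)^{2k}}{k^3n}.$$

For unrestricted denoisers, let $\mathcal D$ consist of the real outputs of the other active blocks. Rescale the basis so that the $\psi_r^Y$ are orthonormal. Then (7) holds with $Y$ in place of $Z$ and with every $\lambda_s=1$, so $G=M^{2k-2}$. The same steps give the bound on $R_{n,k}$. ∎

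## Appendix B: Proof of Theorem 2

### B.1 Algorithm 1

Write $\mathbf q=\mathbf q_\mu$, $q=q_\mu$ and $\hat{\mathbf q}=N^{-1}\sum_{j\in I}\xi_j$. Put

$$\Phi_j(y)=\prod_{0<|l|\le k}\phi_{x_{j+l}}(y_l),\qquad\bar\Phi=\frac1N\sum_j\Phi_j.$$

For fixed $y$, independence gives $\mathbb E\xi_j=\mathbf e_{x_j}F_j$ and $\mathbb E\|\xi_j\|_1^2\le C\Phi_j$. Also $F_j^2\le\Phi_j$. Since $\xi_i$ and $\xi_j$ are independent unless $i\sim j$,

$$\mathbb E\|\hat{\mathbf q}-\mathbf q\|_1^2\le Cm\bar\Phi/N.$$

Apply Lemma 2 to the empirical law of the clean contexts. This gives

$$\int\frac{\bar\Phi}q\le\bar\tau^{2k},\qquad\mathcal E:=\int\frac{\mathbb E\|\hat{\mathbf q}-\mathbf q\|_1^2}q\le\frac{Cm\bar\tau^{2k}}N.\tag{11}$$

For $\mathbf v^+\ne0$, the triangle inequality gives

$$\|[\mathbf v]-[\mathbf v']\|_1\le2\|\mathbf v-\mathbf v'\|_1/\|\mathbf v^+\|_1.\tag{12}$$

This also holds when $(\mathbf v')^+=0$, because the right side is then at least $2$.

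The function $\hat{\mathbf q}_i$ is independent of window $i$, so

$$\mathbb EL=\frac1N\sum_i\int F_i(y)\,\mathbb E\,\ell_{x_i}\big([\hat{\mathbf q}_i(y)]\big)\,dy.$$

If every $\hat{\mathbf q}_i$ is replaced by $\hat{\mathbf q}$, then (2) and (12) bound this expression by $D^k_{x^n}+4K\mathcal E$. By Assumption 1(b), the replacement changes it by at most

$$\frac KN\sum_i\int F_i\,\mathbb E\big\|[\hat{\mathbf q}_i]-[\hat{\mathbf q}]\big\|_1.\tag{13}$$

If $\|\hat{\mathbf q}-\mathbf q\|_1\le q/2$, then $\|\hat{\mathbf q}^+\|_1\ge q/2$ and (12) applies. Otherwise we use the trivial bound $2$. In both cases,

$$\big\|[\hat{\mathbf q}_i]-[\hat{\mathbf q}]\big\|_1\le\frac4{Nq}\sum_{j\sim i}\|\xi_j\|_1+\frac{8\|\hat{\mathbf q}-\mathbf q\|_1^2}{q^2}.$$

The second term contributes $8K\mathcal E$ to (13). For the first, we have $F_i\,\mathbb E\|\xi_j\|_1\le C(\Phi_i+\Phi_j)$, so it contributes at most $(Cm/N)\int\bar\Phi/q$. The bound follows from (11) and $N\ge n/2$. ∎

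### B.2 Algorithm 2

Note that $\mu\in\mathcal N$ and $\log|\mathcal N|\le M^m\log(N+1)$. Positivity of the densities and invertibility of $\Pi$ imply that all entries of $\Pi$ are positive. Hence $P_\nu(z|y)\ge\min_{a,z'}\Pi(a,z')>0$. Define

$$\Gamma_j(\nu)=\frac1{2m}\log\frac{P_\nu(Z_j|\mathbf Y_{-j})}{P_\mu(Z_j|\mathbf Y_{-j})},\qquad d_j(\nu)=\|\pi_\nu(\mathbf Y_{-j})-\pi_\mu(\mathbf Y_{-j})\|_1.$$

Let $b_j(\nu)^2=\mathbb Ed_j(\nu)^2$ and $b^2=N^{-1}\sum_jb_j^2=\int q_\mu\|\pi_\nu-\pi_\mu\|_1^2$. Let $\rho\propto\exp(\sum_j\Gamma_j)$ be the weights computed from all windows. We write $\rho(\varphi)=\sum_\nu\rho(\nu)\varphi(\nu)$, and similarly for $\rho_i$.

**Step 1: prediction error.** Windows whose centers are congruent modulo $m$ are independent. Hölder's inequality over the $m$ residue classes gives, for fixed $\nu$,

$$\mathbb Ee^{\sum_j\Gamma_j}\le\prod_j\big(\mathbb Ee^{m\Gamma_j}\big)^{1/m}\le\exp\Big(\frac1m\sum_j\big(\mathbb Ee^{m\Gamma_j}-1\big)\Big).$$

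The average law of $(\mathbf Y_{-j},Z_j)$ is $q_\mu(y)P_\mu(z|y)$. Since $\Pi$ is invertible,

$$\frac1N\sum_j\mathbb Ee^{m\Gamma_j}=\int q_\mu\sum_z\sqrt{P_\nu P_\mu}\le1-\frac18\int q_\mu\|P_\nu-P_\mu\|_1^2\le1-c\,b(\nu)^2.$$

The normalizer of $\rho$ is at least $1$, because $\Gamma_j(\mu)=0$. Thus $\mathbb E\rho(\nu)\le e^{-cNb(\nu)^2/m}$, and so $\mathbb E\rho(e^{cNb^2/m})\le|\mathcal N|$. By Jensen's inequality,

$$\mathbb E\rho(b^2)\le Cm\log|\mathcal N|/N.\tag{14}$$

**Step 2: denoising the training sequence.** Define the deterministic excess risks

$$\mathcal R_i(\nu)=\int F_i\,\big(\ell_{x_i}(\pi_\nu)-\ell_{x_i}(\pi_\mu)\big).$$

Then $|\mathcal R_i|\le Kb_i$ by Assumption 1(b), and $N^{-1}\sum_i\mathcal R_i\le Kb^2$ by (2). Since $\rho_i$ is independent of window $i$, the regret equals $N^{-1}\sum_i\mathbb E\rho_i(\mathcal R_i)$.

Put $S_i=\sum_{j\sim i}\Gamma_j$ and $\bar d_i=(2m)^{-1}\sum_{j\sim i}d_j\le2$. We have $|S_i|\le C\bar d_i$ and $\rho_i/\rho=e^{-S_i}/\rho(e^{-S_i})$. Therefore

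$$C^{-1}\le\rho_i/\rho\le C,\qquad|\rho_i/\rho-1|\le C\big(\bar d_i+\rho(\bar d_i)\big).$$

The second inequality and $|\mathcal R_i|\le Kb_i$ imply

$$\rho_i(\mathcal R_i)\le\rho(\mathcal R_i)+C\rho(b_i^2)+C\rho(\bar d_i^{\,2}).$$

Cauchy–Schwarz gives $\sum_i\bar d_i^{\,2}\le\sum_jd_j^2$. The bounds on $\rho_j/\rho$ and the independence of $\rho_j$ from window $j$ give

$$\mathbb E\rho(d_j^2)\le C\,\mathbb E\rho_j(d_j^2)=C\,\mathbb E\rho_j(b_j^2)\le C^2\,\mathbb E\rho(b_j^2).$$

Averaging over $i$ bounds the regret by $C\,\mathbb E\rho(b^2)$. By (14), this is at most $CkM^{2k}\log n/n$. ∎
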